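\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\GG}{\mathbb{G}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ecan}{\Exp_{\mathrm{can}}}
\newcommand{\Emic}{\Exp_{\mathrm{mic}}}
\newcommand{\Pcan}{\Pro_{\mathrm{can}}}
\newcommand{\Pmic}{\Pro_{\mathrm{mic}}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{A short proof of the spectral signature\\ of breaking of ensemble equivalence\\ for two constrained random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A constraint on a random graph with $n$ vertices can be imposed exactly (\emph{microcanonical ensemble}) or in expectation (\emph{canonical ensemble}). Dionigi, Garlaschelli, den Hollander and Mandjes compared the expected largest adjacency eigenvalue in the two ensembles for two constraints: (1) all degrees have a prescribed common value; (2) the number of edges is prescribed. For mean degrees between $(\log n)^\beta$ and $n-(\log n)^\beta$, with $\beta>6$, and limiting edge density $p$, they found that the difference tends to $1-p$ for (1) and to $0$ for (2). We give a short self-contained proof, which only requires the mean degree to grow faster than $\log n$. It rests on an identity of Kato--Temple type between the eigenvalues and the empirical variance of the degrees. This identity yields an inequality that can be averaged directly. What remains is a crude count of closed walks and the variances of the binomial and hypergeometric distributions.

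\vspace{0.2cm}\noindent
\emph{Key words.} Gibbs ensembles; random graphs; largest eigenvalue; degree variance; Kato--Temple inequality.\\
\emph{MSC2020:} 05C80, 60B20, 60C05.
\end{abstract}


\section{Introduction}
\label{sec:intro}

\paragraph{Background.}

The largest eigenvalue $\lambda_1$ of the adjacency matrix of a graph is at least the average degree, with equality for regular graphs. F\"uredi and Koml\'os \cite{FK} showed that in the Erd\H{o}s--R\'enyi graph $G(n,p)$, with $p\in(0,1)$ fixed, the excess tends to $1-p$ in probability. Janson \cite{J} proved asymptotic normality of $\lambda_1$, with a formula for the asymptotic mean, when the mean degree is at least a positive power of $n$. He treated both $G(n,p)$ and the uniform random graph $G(n,L)$ with $L$ edges. Ando \cite{A} identified the typical value $np+1+o(1)$ in $G(n,p)$ when $np$ is a large multiple of $\log n$. Erd\H{o}s, Knowles, Yau and Yin \cite[Theorem 6.2]{EKYY} determined the expectation and the fluctuations down to polylogarithmic mean degree.

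\paragraph{Spectral signature.}

For constrained random graphs, the relative entropy per vertex of the microcanonical ensemble with respect to the canonical ensemble need not tend to zero. This is called \emph{breaking of ensemble equivalence}. It arises when the degrees are constrained, but not when only the number of edges is \cite{SMHG,GHR}. Dionigi, Garlaschelli, den Hollander and Mandjes \cite{DGHM} proposed to detect it by means of
\begin{equation}
\Delta_n=\Ecan[\lambda_1]-\Emic[\lambda_1],\qquad \Delta_\infty=\lim_{n\to\infty}\Delta_n .
\end{equation}
They computed $\Delta_\infty$ for two constraints, with edge density asymptotic to a sequence $p(n)$ that satisfies
\begin{equation}
\label{regime}
n^{-1}(\log n)^\beta\le p(n)<1-n^{-1}(\log n)^\beta\quad\text{for some }\beta>6 .
\end{equation}
Later work concerns constraints on a subgraph density \cite{HM} and Chung--Lu graphs \cite{DGHHM}.

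Our aim is an elementary proof of the main theorem of \cite{DGHM}. It goes through the following estimate, which we prove from first principles.

\begin{theorem}
\label{thm:mean}
Let $q=q(n)\in(0,1]$ and $d=(n-1)q$, and suppose that $d/\log n\to\infty$. Then
\begin{equation}
\label{eq:mean}
\Exp[\lambda_1]=d+(1-q)\bigg[1+O\bigg(\sqrt{\frac{\log n}{d}}\,\bigg)\bigg]+O(n^{-3})
\end{equation}
holds {\rm (1)} for $G(n,q)$, and {\rm (2)} for $G(n,L)$, provided $L=\binom n2q$ is an integer.
\end{theorem}

The next statement is \cite[Theorem 1.2]{DGHM}, with \eqref{regime} replaced by a weaker assumption. Constraints are always taken to be \emph{graphical}, that is, satisfied by some simple graph. The degree of vertex $i\in[n]$ is denoted by $k_i$.

\begin{theorem}
\label{thm:main}
Let $p(n)\in(0,1]$ satisfy $np(n)/\log n\to\infty$, as is the case under \eqref{regime}.\\
{\rm (1)} For the constraint $k_1=\dots=k_n=d(n)$, where $nd(n)$ is even and $d(n)\sim np(n)$, we have $\Delta_n=1-p(n)+o(1)$. In particular,
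\begin{equation}
\Delta_\infty=\begin{cases}
1-p,&\text{if }p(n)\equiv p\in(0,1),\\
1,&\text{if }p(n)\to0,\\
0,&\text{if }p(n)\to1.
\end{cases}
\end{equation}
{\rm (2)} For the constraint $\frac12\sum_{i}k_i=L(n)$, where $L(n)\sim\frac12n^2p(n)$, we have $\Delta_\infty=0$.
\end{theorem}

\begin{remark}
\label{rmk:compare}
In \cite{DGHM}, part (1) is deduced from \cite[Theorem 6.2]{EKYY}. For part (2), $\lambda_1$ is expanded in a series of quadratic forms in the powers of the centred adjacency matrix. High-probability estimates from \cite{EKYY} for this series are then transferred to the microcanonical ensemble. A second argument, for constant $p$, combines the Hanson--Wright and Hoeffding inequalities with eigenvalue concentration and estimates on the principal eigenvector.

Here the error in the basic inequality (Lemma~\ref{lem:var}) is a small multiple of the very quantity to be computed. It can therefore be absorbed after taking expectations, and the degree variance enters only through its mean. No series, eigenvector estimate or concentration of the degree variance is needed. The only tail bound is a rough one on a matrix norm, which is proved in full in Lemma~\ref{lem:norm}. We do not recover the finer error term of \cite[Theorem 6.2]{EKYY}, which plays no role in Theorem~\ref{thm:main}.
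\end{remark}

\begin{remark}
\label{rmk:credit}
The ingredients are classical, and our contribution is the way they are combined. The idea that the degree variance produces the shift $1-p$ goes back to \cite{FK}. The identities \eqref{eq:identity} below underlie the inequality of Temple \cite{T} and Kato \cite{K}, as well as the variance bound of Bhatia and Davis \cite{BD}. Cape, Tang and Priebe \cite{CTP} applied the Kato--Temple inequality to random graphs with independent edges, to obtain high-probability bounds on eigenvalue deviations. Lemma~\ref{lem:norm} is a crude form of the trace method of \cite{FK}, and much sharper bounds are known \cite{V,BBK}. Conditioning on the number of edges, as in Lemma~\ref{lem:transfer}, is standard and is also the basis of the transfer method in \cite{DGHM}.
\end{remark}

\paragraph{Outline.}

Section~\ref{sec:ens} identifies the ensembles. Section~\ref{sec:method} reduces the expected largest eigenvalue to the expected degree variance. Sections~\ref{sec:deg} and~\ref{sec:edge} compute the latter and prove parts (1) and (2), respectively, of both theorems.


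\section{Gibbs ensembles for the two constraints}
\label{sec:ens}

Let $\GG_n$ be the set of simple graphs on $[n]$, where $n\ge3$, and put $N=\binom n2$. Given a constraint $\vec C(g)=\vec C^\star$, the measure $\Pmic$ is uniform on the graphs that satisfy it. The measure $\Pcan$ gives $g\in\GG_n$ a weight proportional to $\ee^{-\langle\vec\theta,\vec C(g)\rangle}$, with $\vec\theta$ chosen so that $\Ecan[\vec C]=\vec C^\star$. This determines $\Pcan$ uniquely: if two such measures give $\vec C$ the same mean, then their two relative entropies add up to zero.

For the constraints in Theorem~\ref{thm:main}, let $q$ be the exact edge density:
\begin{equation}
\label{eq:q}
q=\frac{d(n)}{n-1}\quad\text{in (1)},\qquad\qquad q=\frac{L(n)}{N}\quad\text{in (2)}.
\end{equation}
In both cases $\Pcan$ is the law of $G(n,q)$. Indeed, this law meets the constraint on average, and it has the required form, with $\ee^{-2\theta_i}=q/(1-q)$ for all $i$ in (1) and $\ee^{-\theta}=q/(1-q)$ in (2). (If $q=1$, then both ensembles are the point mass at the complete graph.) The measure $\Pmic$ is the law of the uniform $d(n)$-regular graph in (1), and of $G(n,L(n))$ in (2). With $d=(n-1)q$, the assumptions of Theorem~\ref{thm:main} give in both cases
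\begin{equation}
\label{eq:hyp}
q-p(n)\to0,\qquad d/\log n\to\infty .
\end{equation}

\begin{lemma}
\label{lem:transfer}
Let $L\in\{1,\dots,N\}$ and $q=L/N$. Then $\Pro_{G(n,L)}(\mathcal E)\le n^2\,\Pro_{G(n,q)}(\mathcal E)$ for every $\mathcal E\subseteq\GG_n$.
\end{lemma}

\begin{proof}
The graph $G(n,L)$ is $G(n,q)$ conditioned to have $L$ edges. The number of edges of $G(n,q)$ is binomial with integer mean $L$, so $L$ is the most likely of the values $0,\dots,N$. Hence the conditioning event has probability at least $1/(N+1)\ge n^{-2}$.
\end{proof}


\section{Variance method}
\label{sec:method}

Fix $q\in(0,1]$ and $d=(n-1)q$. For a graph in $\GG_n$, let $A$ be its adjacency matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and put
\begin{equation}
\bar k=\frac1n\sum_{i=1}^nk_i,\qquad s^2=\frac1n\sum_{i=1}^n(k_i-\bar k)^2,\qquad
\delta=\lambda_1-\bar k,\qquad B=A-q(J-I).
\end{equation}
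Here $J$ is the all-ones matrix and $I$ is the identity matrix. We write $\|\cdot\|$ for the Euclidean operator norm. We use Weyl's inequality \cite[Corollary III.2.6]{B}: real symmetric matrices $X,Y$ satisfy $|\lambda_j(X)-\lambda_j(Y)|\le\|X-Y\|$ for all $j$.

\paragraph{Largest eigenvalue and degree variance.}

The key inequality is deterministic.

\begin{lemma}
\label{lem:var}
Every graph in $\GG_n$ satisfies $\delta\ge0$ and
\begin{equation}
\label{eq:var}
|s^2-d\,\delta|\le(2\|B\|+1)\,\delta .
\end{equation}
\end{lemma}

\begin{proof}
Let $u=n^{-1/2}(1,\dots,1)^T$, so that $Au=n^{-1/2}(k_1,\dots,k_n)^T$. Choose an orthonormal basis with $Av_j=\lambda_jv_j$, and put $c_j=\langle u,v_j\rangle^2$. Then
\[
\sum_jc_j=1,\qquad \sum_jc_j\lambda_j=\langle u,Au\rangle=\bar k,\qquad
\sum_jc_j\lambda_j^2=\langle Au,Au\rangle=\bar k^2+s^2 .
\]
Consequently,
\begin{equation}
\label{eq:identity}
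\delta=\sum_jc_j(\lambda_1-\lambda_j),\qquad
s^2=\sum_jc_j(\lambda_1-\lambda_j)(\bar k-\lambda_j).
\end{equation}
The weights $c_j(\lambda_1-\lambda_j)$ are non-negative, and the one with $j=1$ is zero. Hence $\delta\ge0$ and
\[
|s^2-d\,\delta|\le\delta\,\max_{j\ge2}|\bar k-d-\lambda_j| .
\]
Now $|\bar k-d|=|\langle u,Bu\rangle|\le\|B\|$. Since $qJ$ has eigenvalues $qn,0,\dots,0$, Weyl's inequality gives $|\lambda_j|\le\|A-qJ\|\le\|B\|+1$ for $j\ge2$.
\end{proof}

\paragraph{Norm of the centred matrix.}

To make use of \eqref{eq:var} we only need $\|B\|$ to be small compared to $d$, so a wasteful count suffices. Put
\begin{equation}
m=\lceil\log n\rceil,\qquad t=2\ee^4\sqrt{md}.
\end{equation}

\begin{lemma}
\label{lem:norm}
If $d\ge m$, then $\Pro_{G(n,q)}(\|B\|>t)\le n^{-7}$.
\end{lemma}

\begin{proof}
The matrix $B=(b_{ij})$ has zero diagonal. Its entries above the diagonal are independent and centred, and $|\Exp[b_{ij}^r]|\le\Exp[b_{ij}^2]\le q$ for all integers $r\ge2$. We have
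\[
\Exp[\Tr B^{2m}]=\sum\Exp[b_{i_0i_1}b_{i_1i_2}\cdots b_{i_{2m-1}i_0}],
\]
where the sum runs over the closed walks of length $2m$ in the complete graph on $[n]$. A walk contributes only if it traverses each of its edges at least twice, in which case it has at most $m$ distinct edges.

Call a step \emph{fresh} if it leads to a vertex not visited before. Different fresh steps use different edges. So a contributing walk with $\ell$ fresh steps has $\ell\le m$, and contributes at most $q^\ell$. To specify such a walk, choose its starting point ($n$ ways), the times of its fresh steps (at most $\binom{2m}{\ell}$ ways), and the endpoint of each step. A fresh step has at most $n-1$ possible endpoints. Any other step has at most $\ell\le m$, because it leads to an already visited vertex other than the current one. Since $(n-1)q=d\ge m$,
\[
\Exp[\Tr B^{2m}]\le n\sum_{\ell=1}^m\binom{2m}{\ell}d^{\ell}m^{2m-\ell}\le n\,(4md)^m .
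\]
As $\|B\|^{2m}\le\Tr B^{2m}$, Markov's inequality gives $\Pro(\|B\|>t)\le n\,\ee^{-8m}\le n^{-7}$.
\end{proof}

\paragraph{Averaging.}

The last step does not require independent edges, and so it applies to both ensembles.

\begin{lemma}
\label{lem:average}
Suppose that $d/\log n\to\infty$. If a random graph in $\GG_n$ satisfies $\Pro(\|B\|>t)\le n^{-5}$ for all large $n$, then
\begin{equation}
\label{eq:average}
\Exp[\lambda_1]=\Exp[\bar k]+\frac{\Exp[s^2]}{d}\bigg[1+O\bigg(\sqrt{\frac{\log n}{d}}\,\bigg)\bigg]+O(n^{-3}).
\end{equation}
\end{lemma}

\begin{proof}
Put $\varepsilon=(2t+1)/d=O(\sqrt{(\log n)/d}\,)$, which tends to zero. If $\|B\|\le t$, then $|s^2-d\,\delta|\le\varepsilon d\,\delta$ by Lemma~\ref{lem:var}. Otherwise we use $|s^2-d\,\delta|\le n^2$, which holds because $s^2$ and $d\,\delta$ both lie in $[0,n^2]$. Taking expectations gives, for large $n$,
\[
\big|\Exp[s^2]-d\,\Exp[\delta]\big|\le\varepsilon d\,\Exp[\delta]+n^{-3}.
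\]
Therefore
\[
\frac{\Exp[s^2]-n^{-3}}{(1+\varepsilon)d}\le\Exp[\delta]\le\frac{\Exp[s^2]+n^{-3}}{(1-\varepsilon)d},
\]
and \eqref{eq:average} follows from $\lambda_1=\bar k+\delta$.
\end{proof}


\section{Proof of Theorems~\ref{thm:mean}(1) and~\ref{thm:main}(1): prescribed degrees}
\label{sec:deg}

By Lemma~\ref{lem:norm}, we may apply Lemma~\ref{lem:average} to $G(n,q)$. In this graph each $k_i$ is binomial with parameters $(n-1,q)$, and $n\bar k/2$ is binomial with parameters $(N,q)$. Thus $\Exp[\bar k]=d$. From $s^2=\frac1n\sum_i(k_i-d)^2-(\bar k-d)^2$ we get
\begin{equation}
\Exp_{G(n,q)}[s^2]=(n-1)q(1-q)-\frac{4}{n^2}Nq(1-q)=d(1-q)\Big(1-\frac2n\Big).
\end{equation}
Since $1/n\le\sqrt{(\log n)/d}$, substitution into \eqref{eq:average} proves Theorem~\ref{thm:mean}(1).

Now take the constraint of Theorem~\ref{thm:main}(1), with $q$ as in \eqref{eq:q}. Every $d$-regular graph has $\lambda_1=d$, so $\Emic[\lambda_1]=d$. By \eqref{eq:hyp} and Theorem~\ref{thm:mean}(1),
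\[
\Delta_n=1-q+o(1)=1-p(n)+o(1).
\]
This proves Theorem~\ref{thm:main}(1).\qed


\section{Proof of Theorems~\ref{thm:mean}(2) and~\ref{thm:main}(2): prescribed number of edges}
\label{sec:edge}

Lemmas~\ref{lem:transfer} and~\ref{lem:norm} give $\Pro_{G(n,L)}(\|B\|>t)\le n^{-5}$ for large $n$, so Lemma~\ref{lem:average} also applies to $G(n,L)$. In this graph $\bar k=2L/n=d$ is deterministic. Each $k_i$ is hypergeometric: it counts how many of $n-1$ given pairs belong to a uniformly chosen set of $L$ out of the $N$ pairs. Hence
\begin{equation}
\Exp_{G(n,L)}[s^2]=\mathrm{Var}(k_1)=(n-1)q(1-q)\,\frac{N-(n-1)}{N-1}=d(1-q)\Big(1-\frac2{n+1}\Big).
\end{equation}
Substitution into \eqref{eq:average} proves Theorem~\ref{thm:mean}(2).

For the constraint of Theorem~\ref{thm:main}(2), the two ensembles are $G(n,q)$ and $G(n,L)$ with $L=Nq$. By \eqref{eq:hyp} and Theorem~\ref{thm:mean}, both $\Ecan[\lambda_1]$ and $\Emic[\lambda_1]$ equal $d+1-q+o(1)$. So $\Delta_\infty=0$, which proves Theorem~\ref{thm:main}(2).\qed

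\begin{remark}
When $p(n)\to1$, we have $\Delta_\infty=0$ for both constraints, but they can still be told apart after rescaling. Under the assumptions of Theorem~\ref{thm:main}, suppose that the density in \eqref{eq:q} satisfies $q<1$. Then $1-q\ge n^{-2}$, so \eqref{eq:mean} shows that $\Delta_n/(1-q)$ tends to $1$ for constraint (1) and to $0$ for constraint (2).
\end{remark}


\end{document}
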